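# One local optimum per homotopy class: planar minimum-time trajectory planning with bounded RMS acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning the path and the velocity of a vehicle simultaneously, among obstacles, is a non-convex problem. We show that, for a point mass in the plane with a bound on its root-mean-square (RMS) acceleration, the choice of route is the only source of distinct local optima. The free region is any compact connected region with Lipschitz boundary, such as a polygon with holes. The motion is either rest-to-rest or a non-contractible closed lap, and no pointwise bound on speed or acceleration is imposed. Each homotopy class then contains exactly one stationary trajectory (up to a time shift for laps), and this trajectory is the fastest of its class. For smooth boundaries, a sequence of convex programs converges to it from any feasible initial guess in the class.

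*Keywords:* Motion planning, Minimum-time problems, Hidden convexity, Homotopy classes

## 1. Introduction

The minimum-time motion of a vehicle among obstacles can be sought in two ways. The path and the timing law can be optimized together, or the path can be fixed first and the velocity planned along it [1]. Consolini, Locatelli, Minari and Piazzi [2] follow the second approach. They show that their velocity planning problem has a hidden convexity, and they solve it in linear time. They also note that the decomposition is in general sub-optimal. This raises the question of whether any of that convexity survives when the path is free.

The simultaneous problem is commonly treated with local methods. The alternating scheme of Wang et al. [3] is proved to reach stationary points. The biconvex method of Marcucci et al. [4] works in a prescribed sequence of convex sets and has no optimality guarantee. Since different routes around the obstacles give different local optima, some planners run one local optimization in each of several homotopy classes [5,6]. This leaves open whether each run finds the best trajectory of its class. For the minimum-acceleration motion of two robots that avoid each other, Kamm, Terpin and D'Andrea [7] characterize the stationary trajectories and give a test that can certify one of them as globally optimal.

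Two simpler problems have uniqueness theorems. A planar region has a unique shortest path in each homotopy class [8,9], but no dynamics is involved. For interpolation with free knots and least squared second derivative, uniqueness is due to Marin [10] for scalar data and to Scherer [11] for curves, under conditions on the data. There the points to be visited are finitely many and prescribed. With obstacles, the contact points are unknown, differ between trajectories, and may form an infinite set.

This paper considers a planar point mass with bounded RMS acceleration, moving from rest to rest or around a closed lap. We prove that **each homotopy class contains exactly one stationary trajectory**, up to a time shift for laps. First-order conditions are therefore sufficient for optimality in the class. The obstacles need only a Lipschitz boundary, and nothing is assumed about their convexity, their clearance or the contact set. The result also covers the cost "time plus integrated squared acceleration" used in kinodynamic planning [12]. To our knowledge, no such theorem was available for general obstacles. The RMS bound differs from the pointwise bounds of [2], for which uniqueness fails (Example 2).

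*Paper organization:* Section 2 states the problem and Section 3 describes its hidden convexity. Section 4 gives the main results and an algorithm. Section 5 contains examples and Section 6 concludes. The proofs are in Section 7.

*Notation:* $H^k$ denotes the Sobolev space of functions with $k$ square-integrable derivatives. For $u,w\in\mathbb R^2$, set $u\times w=u_1w_2-u_2w_1$. For $c\in\mathbb R$, set $c^\pm=\max\{\pm c,0\}$.

## 2. Motivation and problem formulation

The free region $\Omega\subset\mathbb R^2$ is the closure of a bounded connected Lipschitz domain. Thus $\partial\Omega$ consists of finitely many disjoint Jordan curves, and locally $\Omega$ lies on one side of a Lipschitz graph. We consider two kinds of boundary conditions.

- **Rest-to-rest:** the motion joins two given distinct interior points of $\Omega$, with zero initial and final velocity.
- **Closed lap:** position and velocity are periodic, and the loop is not contractible in $\Omega$.

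Homotopies are taken in $\Omega$. They fix the endpoints in the first case and are free in the second.

The acceleration is limited through its RMS value, a usual index of ride comfort [13].

**Problem 1** (*Minimum-time trajectory planning*). Given $a_{\rm rms}>0$, minimize $T$ over $T>0$ and $p\in H^2([0,T];\mathbb R^2)$, subject to the boundary conditions and

$$p(t)\in\Omega\quad(0\le t\le T),\qquad \frac1T\int_0^T|\ddot p|^2\,dt\le a_{\rm rms}^2 .$$

Set $y(s)=p(Ts)$ and $E(y)=\int_0^1|y''|^2ds$. The least admissible duration for $y$ is $T=(E(y)/a_{\rm rms}^2)^{1/4}$. Fix a homotopy class, and let $\mathcal X$ be the set of its curves $y\in H^2([0,1];\mathbb R^2)$ that satisfy the boundary conditions. In this class, Problem 1 reduces to the following.

**Problem 2.** Minimize $E(y)$ over $y\in\mathcal X$.

Minimizing $\rho T+\int_0^T|\ddot p|^2dt=\rho T+E(y)/T^3$, with $\rho>0$, leads to the same problem.

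Let $\mathcal V$ be the space of variations. It consists of the $\varphi\in H^2$ with $\varphi=\varphi'=0$ at both ends or, for laps, of the periodic $\varphi\in H^2$. A variation is *feasible* at $y$ if $y+\varepsilon\varphi$ takes values in $\Omega$ for all small $\varepsilon>0$.

**Definition 1.** A trajectory $y\in\mathcal X$ is *stationary* if $\int y''\cdot\varphi''\ge0$ for every feasible variation $\varphi$.

Every local minimizer, in the $H^2$ or in the uniform topology, is stationary. For laps, $[y]$ denotes the set of time shifts of $y$. In the rest-to-rest case, $[y]=\{y\}$. The sublevel sets

$$K_c=\{y\in\mathcal X:E(y)\le c\}$$

are given the $C^1$ topology. They are compact, because $H^2$ embeds compactly in $C^1$, $E$ is weakly lower semicontinuous, and uniformly close curves in $\Omega$ are homotopic.

## 3. Hidden convexity

Problem 2 is non-convex whenever the obstacles make $\mathcal X$ non-convex. The following observation motivates our approach, although the proofs do not rely on it.

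In [2], the non-convexity is confined to equations that express a duration as the reciprocal of a velocity, and these can be relaxed without loss. The same equations appear here. Suppose that a trajectory touches $\partial\Omega$ at finitely many points, and freeze them. Let its $j$-th piece have chord $d_j$, duration $\tau_j$ and velocity $v_j(s)$, $s\in[0,1]$. Then

$$T+\int_0^T|\ddot p|^2dt=\sum_j\Big(\tau_j+\frac1{\tau_j}\int_0^1|v_j'|^2ds\Big),\qquad \int_0^1v_j\,ds=u_jd_j,\qquad \tau_j=\frac1{u_j}.$$

A similar parameterization is used in [4]. The cost is convex, and only the last equation is not linear. Its multiplier is the mean of $1-|\ddot p|^2$ on the piece. This has the wrong sign where the acceleration is large, so the relaxation of [2] does not carry over.

We show that the second variation at a stationary trajectory is nevertheless positive along the critical directions. Its negative terms are balanced by positive ones, partly transferred from adjacent pieces. The outcome is the following.

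**Proposition 1.** *If $y$ is stationary, then $[y]$ is open and closed in $K_{E(y)}$. In particular, $y$ is a strict local minimizer, up to time shifts for laps.*

**Proof.** See Section 7.4.

## 4. Uniqueness and a convergent algorithm

In this section, $\Omega$ and the boundary conditions are as in Section 2.

**Theorem 1.** *For every homotopy class, the following statements hold.*

(i) *Problem 2 has an optimal solution $y^*$.*

(ii) *The set of stationary trajectories in $\mathcal X$ is exactly $[y^*]$.*

(iii) *Every nonempty sublevel set $K_c$ is connected.*

In particular, for rest-to-rest motion in a simply connected region, the only local minimizer of Problem 1 is the global one.

The optimal motion also has properties that were not imposed on it.

**Theorem 2.** *Let $p^*$ solve Problem 1 in a given homotopy class. Then $\ddot p^*$ is Lipschitz. Except at the two ends of a rest-to-rest motion, the speed is positive, the path has continuous curvature, and*

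$$\Big|\frac{d}{dt}|\dot p^*|\Big|<\sqrt3\,a_{\rm rms}.$$

For the algorithm, assume in addition that $\Omega=\{g\ge0\}$, where $\nabla g$ is $M$-Lipschitz on $\mathbb R^2$ and does not vanish on $\{g=0\}$. For $z\in\Omega$, the disc

$$D(z)=\Big\{w:\ g(z)+\nabla g(z)\cdot(w-z)\ge \tfrac M2|w-z|^2\Big\}$$

contains $z$ and lies in $\Omega$. The following iteration is a version of the moving balls method of Auslender, Shefi and Teboulle [14].

> **Algorithm 1: Trajectory planning in a homotopy class**
>
> **input:** any $y^0\in\mathcal X$
>
> **for** $k=0,1,2,\dots$ let $y^{k+1}$ minimize $E(y)+\|y-y^k\|_{L^2}^2$, subject to the boundary conditions and to $y(s)\in D(y^k(s))$ for all $s$.

Each step is a strictly convex program that updates path and timing together.

**Theorem 3.** *Under this additional assumption, the iterates stay in $\mathcal X$, the values $E(y^k)$ decrease to $E(y^*)$, and the $H^2$ distance from $y^k$ to $[y^*]$ tends to zero.*

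The three theorems are proved in Section 7.5.

## 5. Examples

**Example 1.** Consider laps that wind once around the annulus $\Omega=\{1\le|z|\le2\}$. By Theorem 1, every rotation of the optimal lap is a time shift of it. The lap is therefore a uniform circular motion. The best radius is $1$, which gives $T=2\pi/\sqrt{a_{\rm rms}}$. In the same way, an optimal lap inherits every symmetry of the track that preserves its class.

**Example 2.** On the same annulus, use instead the pointwise bounds of [2]: at most $a^L$ for the absolute longitudinal acceleration, and at most $a^N$ for the normal one. Take a speed limit large enough to be inactive. A unique optimal lap would again follow a circle, and would take at least $2\pi/\sqrt{a^N}$. Following the boundary of $[-1,1]^2$ with a stop at each corner takes $8\sqrt{2/a^L}$. This is smaller when $a^L\ge4a^N$, so uniqueness fails for these bounds.

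**Example 3.** Nonzero boundary velocities cannot be prescribed arbitrarily either. In a large disc, require a displacement $(1,0)$ with initial and final velocity $(1,0)$. For a duration $T$, the least RMS acceleration is $\sqrt{12}\,|T-1|/T^2$. With $a_{\rm rms}=1/2$, the duration $T=1$ and a second interval of larger durations are feasible, while $T=2$ is not. The left endpoints of the two feasible intervals give two local minimizers in the same class.

## 6. Conclusions

For planar rest-to-rest motions and closed laps with bounded RMS acceleration, simultaneous planning of path and velocity has one local optimum per homotopy class. Any method that reaches a stationary trajectory has thus solved the problem in the class of that trajectory.

The results do not select the best class and do not bound the number of iterations of Algorithm 1. They also do not cover an active speed limit or a pointwise friction-circle constraint.

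## 7. Proofs

We show that every stationary trajectory is a strict local minimizer, and then that this forces uniqueness. The second step is a mountain-pass argument of classical type. A related passage from local to global uniqueness, by topological degree, is used for free-knot splines in [15].

### 7.1. First-order conditions

Patch together interior cone directions of $\Omega$ with a partition of unity. This gives a smooth vector field $W$, vanishing near the prescribed endpoints, and $r>0$ such that

$$z\in\Omega,\quad |w-W(z)|\le r,\quad 0<s\le r\quad\Longrightarrow\quad z+sw\in\operatorname{int}\Omega. \tag{1}$$

For $c\in\partial\Omega$, two facts follow. In each case, failure would give $c\in\operatorname{int}\Omega$ by (1).

- **(W1)** $c-sW(c)\notin\Omega$ for small $s>0$, uniformly in $c$.
- **(W2)** If a $C^1$ curve in $\Omega$ passes through $c$ with velocity $v\ne0$, then $W(c)\times v\ne0$.

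In Sections 7.1–7.4, $y$ is stationary, $v=y'$ and $a=y''$. The compact set $\Gamma=\{t:y(t)\in\partial\Omega\}$ is the contact set.

**Proposition 2.** *There is a finite vector measure $\mu$ on $\Gamma$ such that*

$$\int a\cdot\varphi''dt=\int\varphi\cdot d\mu\quad(\varphi\in\mathcal V),\qquad v\cdot\mu=0,\qquad W(y)\cdot\mu\ge0. \tag{2}$$

*The function $a$ is Lipschitz, and $\lambda=a'$ satisfies $d\lambda=\mu$. The quantity $|a|^2-2\lambda\cdot v$ is constant and equals three times the mean of $|a|^2$. If $v(t_*)=0$ at an interior time, then $a(t_*)\cdot\mu(\{t_*\})\ge0$.*

**Proof.** For continuous $\varphi$, set

$$d(\varphi)=\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-1}\max_t\operatorname{dist}\big(y(t)+\varepsilon\varphi(t),\Omega\big).$$

This number depends only on the values of $\varphi$ near $\Gamma$. It is 1-Lipschitz in the uniform norm and is at most $\max_\Gamma|\varphi|$.

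If $\varphi\in\mathcal V$ and $k>d(\varphi)/r$, then $\varphi+kW(y)$ is feasible by (1). Hence $\int a\cdot\varphi''\ge-Cd(\varphi)$ for a constant $C\ge0$. Applying this to $\pm\varphi$, the Riesz theorem gives $\mu$. By approximation,

$$\int\varphi\cdot d\mu\ge-Cd(\varphi)\quad\text{for every continuous }\varphi.$$

For a continuous scalar function $\chi$, we have $d(\chi v)=0$, because $y+\varepsilon\chi v=y(t+\varepsilon\chi)+o(\varepsilon)$. We also have $d(\chi W(y))=0$ if $\chi\ge0$. This proves (2).

Thus $a''=\mu$, which gives the stated regularity, and $d(|a|^2-2\lambda\cdot v)=-2v\cdot\mu=0$. The value of the constant follows from $\int\lambda\cdot v=-\int|a|^2$.

For the last claim, translate time so that $t_*=0$. Then $v(t)=ta(0)+O(t^2)$. Let $0\le\chi\le1$ be supported in $[-h,h]$, with $\chi(0)=1$. Put $t'=\pm\sqrt{t^2+2\varepsilon\chi(t)}$, with the sign of $t$. On $[-h,h]$,

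$$y(t')=y(t)+\varepsilon\chi(t)a(0)+O(\varepsilon|t'|).$$

So $d(\chi a(0))=O(h)$, and the claim follows as $h\to0$. ∎

Since $E(y)>0$, we may rescale time to an interval $[0,T]$ on which the constant equals one. Through Section 7.4 we use this scale and write

$$X:=|a|^2-1=2\lambda\cdot v. \tag{3}$$

Let $V=|v|$. Where $V>0$, write $v=Ve$ and $a=be+a_nn$, with $(e,n)$ orthonormal and $a_n\ge0$. Thus $b=V'$.

**Proposition 3.** *Except at the two ends of a rest-to-rest motion, $V>0$ and $|b|<1$.*

**Proof.** Where $V>0$, (3) gives $b'=(b^2-1+3a_n^2)/(2V)$. Hence $z=(1-b)/V$ satisfies

$$z'=\frac{z^2}2-\frac{3a_n^2}{2V^2}\le\frac{z^2}2. \tag{4}$$

If $z\le0$ at some time, then $z\le0$, and so $V'\ge1$, at all later times. This contradicts either boundary condition. Therefore $b<1$, and time reversal gives $b>-1$.

Suppose that $v(t_*)=0$ at an interior time. Then $|a(t_*)|=1$ by (3). As $s\downarrow0$,

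$$V(t_*+s)=s+O(s^2),\qquad b(t_*+s)=1+s\,a(t_*)\cdot\lambda(t_*+)+o(s).$$

So $z(t_*+s)\to-a(t_*)\cdot\lambda(t_*+)$. By (4), $(1/z)'\ge-1/2$, so this limit is positive. Time reversal gives $a(t_*)\cdot\lambda(t_*-)>0$. Hence $a(t_*)\cdot\mu(\{t_*\})<0$, contrary to Proposition 2. ∎

### 7.2. Two scalar inequalities

**Proposition 4.** *Let $0<x<1$ and $\kappa,\beta,\sigma\in\mathbb R$. Set*

$$F=2\Big(\beta-\sigma+\frac{\sigma\kappa}3\Big)^2+\frac{\sigma^2\kappa^2}{12}+x\sigma\Big(\beta-\frac\sigma2\Big),\qquad G=\beta(\beta-\sigma)+\frac{x\beta^2}{3(1-x)}.$$

(a) *If $0\le\omega\le3/4$ and*

$$\omega\big(\kappa^2-3\kappa+3x+3\omega(1-x)\big)\le x/2, \tag{5}$$

*then $F\ge2\omega(1-x)G$. In particular, $F\ge0$.*

(b) *If $h_0:=\kappa^2-2\kappa+x>0$, then $F+h_0G\ge0$.*

**Proof.** By homogeneity and continuity, assume $\sigma=1$. Put $u=\beta-1$ and

$$R=2\Big(u+\frac\kappa3\Big)^2+\frac{\kappa^2}{12}=\frac{u^2}2+\frac32\Big(u+\frac{4\kappa}9\Big)^2+\frac{\kappa^2}{108}\ \ge\ \frac{u^2}2 .$$

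(a) We have $F-2\omega(1-x)G=(1-x)\Phi_0+x\Phi_1$, where

$$\Phi_0=R-2\omega\beta u,\qquad \Phi_1=R+\beta-\tfrac12-\tfrac23\omega\beta^2.$$

Let $m=\kappa^2-3\kappa+3\ge3/4$ and $\omega_0=\kappa-\kappa^2/3$. Condition (5) reads $(1-x)C_0+xC_1\le0$, with

$$C_0=3\omega(\omega-\omega_0)=\omega m-3\omega(1-\omega),\qquad C_1=\omega m-\tfrac12 .$$

Since $\Phi_1\ge(\frac12-\frac23\omega)\beta^2$, both $\Phi_1$ and $\Phi_1+\beta^2C_1$ are nonnegative. It therefore suffices to prove

$$\Phi_0+\beta^2C_0^+\ge0. \tag{6}$$

Indeed, if $C_0\le0$, then (6) gives $\Phi_0\ge0$. Otherwise, $(1-x)\Phi_0+x\Phi_1\ge(1-x)(\Phi_0+\beta^2C_0)+x(\Phi_1+\beta^2C_1)\ge0$.

*Case $\kappa\le3/2$.* Let $\omega_1=(\min\{\omega,\omega_0\})^+$ and $\zeta=\omega-\omega_1$. Then $C_0^+\ge3\zeta^2$, and

$$\Phi_0+\beta^2C_0^+\ge R-2\omega_1\beta u-2\zeta\beta u+3\zeta^2\beta^2\ge R-2\omega_1\beta u-\frac{u^2}3.$$

The last expression is affine in $\omega_1\in[0,\omega_0^+]$ and is nonnegative at $\omega_1=0$. If $\omega_0>0$, its value at $\omega_1=\omega_0$ is

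$$\tfrac13(2\kappa^2-6\kappa+5)u^2+\tfrac23\kappa(\kappa-1)u+\tfrac{11}{36}\kappa^2.$$

The discriminant is $-\kappa^2(10\kappa^2-42\kappa+43)/27$, which is negative for $0<\kappa\le3/2$. This proves (6).

*Case $\kappa>3/2$.* One of $C_0,C_1$ is nonpositive, so $\omega m\le3/4$. Since $2\omega\le\kappa$,

$$36(1-\omega)\min_u\Phi_0=3\kappa^2-11\kappa^2\omega+24\kappa\omega-18\omega^2\ge\kappa\big(3\kappa-(11\kappa-15)\omega\big).$$

Moreover, $m\ge\kappa-1$ gives $4\kappa m\ge4\kappa^2-4\kappa\ge11\kappa-15$. So $(11\kappa-15)\omega\le4\kappa m\omega\le3\kappa$, and $\Phi_0\ge0$.

(b) Put $s=1-x$ and $f=11\kappa^2-48\kappa+54\ge3/2$. Then

$$F+h_0G=\Big(2+h_0+\frac{h_0x}{3s}\Big)\beta^2-\frac{3\kappa^2-10\kappa+12}3\,\beta+\frac{f+18s}{36}.$$

The leading coefficient is positive. If $-\Delta$ denotes the discriminant, expansion gives

$$9\Delta=2\kappa^2(\kappa^2-5\kappa+9)+x(36-24\kappa-\kappa^2-12x)+\frac{h_0xf}{3s}.$$

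The first term is at least $\frac92\kappa^2$. Split it with weights $x$ and $s$, and use $x<1$ and $h_0=(\kappa-1)^2-s$. This yields

$$\frac{9\Delta}x\ge2\kappa^4-10\kappa^3+17\kappa^2-24\kappa+\frac{47}2+\frac92\kappa^2s+\frac{(\kappa-1)^2}{2s}.$$

The last two terms sum to at least $3\kappa(\kappa-1)$. Hence

$$\frac{9\Delta}x\ge2\Big(\kappa^2-\frac52\kappa+1\Big)^2+\frac{7\kappa^2-34\kappa+43}2>0.\qquad∎$$

### 7.3. The second variation

Let $S=\operatorname{supp}\mu$. For laps, $S\neq\emptyset$, since a periodic cubic is constant, and we shift time so that $0\in S$.

Call $\varphi\in\mathcal V$ *critical* if $\varphi+\xi v=0$ on $S$ for a scalar function $\xi$, with $\xi(0)=0$ for laps. For such $\varphi$, define

$$Q(\varphi)=\int_0^T|\varphi''|^2dt-\int(2\xi\varphi'+\xi^2a)\cdot d\mu .$$

The points of $N=S\cup\{0,T\}$ are called *nodes*, and the components of $[0,T]\setminus N$ are called *gaps*. On $S$, the function $\xi=-\varphi\cdot v/V^2$ is Lipschitz by Proposition 3. Set $\xi(0)=\xi(T)=0$ and extend $\xi$ affinely across each gap. The extension is Lipschitz. Define

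$$\sigma=\xi',\qquad\eta=\varphi+\xi v,\qquad\psi=\varphi'+\xi a,\qquad\delta=\psi'-\sigma a=\varphi''+\xi\lambda .$$

Then $\eta=0$ on $N$ and $\eta'=\psi+\sigma v$. Integration by parts gives

$$Q=\int_0^T\Big(|\delta-\xi\lambda|^2+\lambda\cdot(2\xi\psi-\xi^2a)'\Big)dt=\int_0^T\big(|\delta|^2+2\sigma\lambda\cdot\psi\big)dt .$$

On each gap, $\sigma\lambda$ is constant and $\eta'$ has zero mean. Also, $\eta'=0$ a.e. on $N$. So $\int\sigma\lambda\cdot\eta'=0$, and (3) gives

$$Q=\int_0^T\big(|\delta|^2-\sigma^2X\big)dt. \tag{7}$$

Consider a gap $(t_0,t_1)$ of length $\tau$, and put $X_i=X(t_i)$. Define

$$P_0=\int_{t_0}^{t_1}\frac{t_1-t}\tau\,\delta\,dt,\qquad P_1=\int_{t_0}^{t_1}\frac{t-t_0}\tau\,\delta\,dt,$$

$$q_i=\frac2\tau|P_i|^2+\sigma^2\tau\Big(\frac{\tau^2|\lambda|^2}{12}-\frac{X_i^+}2+\frac{X_{1-i}^-}2\Big),\qquad i=0,1.$$

Since $a$ is affine on the gap, $\int_{t_0}^{t_1}X=\tau(X_0+X_1)/2-\tau^3|\lambda|^2/6$. The Cauchy–Schwarz inequality, with the two weights above, therefore gives

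$$\int_{t_0}^{t_1}\big(|\delta|^2-\sigma^2X\big)dt\ge q_0+q_1. \tag{8}$$

Equality requires $\delta$ to be constant on the gap.

The terms $q_i$ can be negative, so we transfer a quantity $B$ across each node. Where $X\le0$, set $B=0$. Where $X>0$, we have $V>0$ and $a_n^2=X+1-b^2>0$. There we can write $\psi=\alpha v+\beta a$ uniquely, and we set

$$B=X\alpha\beta-\frac{X^2b\,\beta^2}{3V(1-b^2)}. \tag{9}$$

**Proposition 5.** *On every gap, $q_1\ge B(t_1)$ and $q_0\ge-B(t_0)$. If $q_1=B(t_1)$, then $P_1=0$ and $\sigma\lambda=0$ on the gap.*

**Proof.** Time reversal changes the signs of $v,\psi,b,\beta$, and hence of $B$. So it suffices to treat $q_1$. If $X_1\le0$, the claims are immediate. Assume $X_1>0$.

The scaling $y(t)\mapsto\tau^{-2}y(\tau t)$, applied also to $\varphi$, preserves (3) and divides both $q_1$ and $B$ by $\tau$. We may thus assume $\tau=1$. Unless otherwise indicated, all quantities below are evaluated at $t_1$, with $\lambda$ and $\sigma$ taken from the gap. Write

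$$\lambda=Le+\kappa a_nn,\qquad L=\frac X{2V}>0,\qquad x=\frac X{a_n^2},\qquad 1-x=\frac{1-b^2}{a_n^2}.$$

On the gap, $\psi+\sigma v$ has zero mean and derivative $\delta+2\sigma a$. Hence $\psi+\sigma v=P_1+\sigma(a-\lambda/3)$ at $t_1$. The components of $P_1$ are therefore

$$P_e=(\alpha+\sigma)V+(\beta-\sigma)b+\frac{\sigma L}3,\qquad P_n=a_n\Big(\beta-\sigma+\frac{\sigma\kappa}3\Big).$$

Use the first equation to eliminate $\alpha$ from (9). With $F,G$ as in Proposition 4, we obtain for every $\theta$

$$q_1-B=2\Big(P_e-\frac{L\beta}2\Big)^2+L^2D_\theta+Z_\theta, \tag{10}$$

where

$$D_\theta=\theta G+\frac{\sigma^2}{12}+\frac{2\sigma\beta}3-\frac{\beta^2}2,\qquad Z_\theta=a_n^2F+(2Lb-\theta L^2)G+\frac{\sigma^2X_0^-}2 .$$

Both $D_{2/3}$ and $D_1$ are positive definite in $(\sigma,\beta)$, because

$$D_{2/3}\ge\frac{\sigma^2}{12}+\frac{\beta^2}6,\qquad D_1\ge\frac{\sigma^2}{12}-\frac{\sigma\beta}3+\frac{\beta^2}2.$$

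It remains to show that $Z_{2/3}\ge0$ or $Z_1\ge0$. The equality $q_1=B$ will then force $\sigma=\beta=P_e=0$, and hence $P_1=0$.

**Case I: $G\ge0$.** Proposition 3 gives $-a(t_0)\cdot v(t_0)\le|v(t_0)|\le V+1$. Substitute $a(t_0)=a-\lambda$ and $v(t_0)=v-a+\lambda/2$, and put $w=L/(2(1+b))$. The result is

$$3X+L^2-3Lb+a_n^2(\kappa^2-3\kappa)\le2V(1+b)=\frac X{2w}. \tag{11}$$

Since $\kappa^2-3\kappa\ge-9/4$, this implies

$$X\Big(\frac34-\frac1{2w}\Big)+\Big(L-\frac{3b}2\Big)^2\le\frac94 .$$

If $w>3/4$, the first term is positive and the second exceeds $9/4$. Hence $w\le3/4$. It follows that $L^2/3-Lb\le L(1-b)/2=w(1-b^2)$, so

$$\omega:=\frac{(L^2/3-Lb)^+}{1-b^2}\le w\le\frac34.$$

Condition (5) is trivial if $\omega=0$. Otherwise, it follows on multiplying (11) by $\omega/a_n^2$. Proposition 4(a) now gives

$$Z_{2/3}\ge a_n^2\big(F-2\omega(1-x)G\big)\ge0.$$

**Case II: $G<0$.** Put $h=(2Lb-L^2)/a_n^2$ and $h_0=\kappa^2-2\kappa+x$. Then $X_0=|a-\lambda|^2-1=a_n^2(h_0-h)$. Since $-\sigma^2/4\le G<0$,

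$$\frac{Z_1}{a_n^2}=F+hG+\frac{\sigma^2}2(h-h_0)^+\ge F+h_0G.$$

If $h_0\le0$, this is at least $F\ge0$. Otherwise, Proposition 4(b) applies. ∎

**Proposition 6.** *If $\varphi$ is critical and $\varphi\ne0$, then $Q(\varphi)>0$.*

**Proof.** *The set of nodes.* Almost everywhere on $N$ we have $\psi=-\sigma v$. So the $H^1$ function $v\times\psi$ vanishes a.e. on $N$, and so does its derivative. This gives $v\times\delta=-2\sigma\,v\times a$, whence

$$|\delta|^2-\sigma^2X\ge\sigma^2(3a_n^2+1-b^2)\ge0\quad\text{a.e. on }N. \tag{12}$$

*The gaps.* We have $|q_i|\le\int_{t_0}^{t_1}|\delta|^2+C\tau$, with $C$ independent of the gap. The sum of all the $q_i$ therefore converges absolutely, and we may group its terms by nodes. For laps, identify $0$ and $T$. An endpoint of a gap is of one of three kinds.

1. It is an isolated node with a gap on each side. Its two terms sum to at least $B-B=0$.
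2. It is an end of a rest-to-rest motion. Then $X=0$, so $B=0$.
3. It is an accumulation point of $S$. Difference quotients of $\varphi+\xi v=0$ along $S$ show that $\psi$ is parallel to $v$. Again $B=0$.

By Proposition 5, every group is nonnegative. Together with (7), (8) and (12), this gives $Q\ge0$.

*Equality.* Suppose $Q=0$. Then $\sigma=0$ and $\delta=0$ a.e. on $N$. On every gap, equality holds in (8) and in Proposition 5, so $\delta=0$ and $\sigma\lambda=0$.

It follows that $\psi=0$ a.e. on $N$. Likewise $\psi=0$ on every gap with $\lambda\ne0$, where it is constant with zero mean.

On a gap with $\lambda=0$, the acceleration is a constant unit vector by (3). Since $\psi+\sigma v$ has zero mean and derivative $2\sigma a$, we get $\psi(t)=-\sigma v(t_0+t_1-t)$. Such a gap cannot have an endpoint with $v=0$, because that would give $|b|=1$ on it. So these gaps lie in a compact set on which $V\ge c>0$, and on them $|\psi'|=|\sigma|\le|\psi|/c$.

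Thus $|\psi'|\le|\psi|/c$ a.e. on $[0,T]$. The mean of $|a|^2$ is $1/3$, so the gaps with $\lambda=0$ do not have full measure, and $\psi$ vanishes somewhere. Gronwall's inequality gives $\psi\equiv0$. Then $\sigma=0$, $\xi=0$ and $\varphi'=0$. Since $\varphi(0)=0$, we conclude that $\varphi=0$. ∎

### 7.4. Proof of Proposition 1

The set $[y]$ is compact, hence closed. Suppose that it is not open in $K_{E(y)}$. After time shifts if necessary, there are trajectories $y_k\notin[y]$ with $E(y_k)\le E(y)$ and $y_k\to y$ in $C^1$. For laps, (W2) allows a further shift, tending to zero, that makes $y_k(0)-y(0)$ parallel to $W(y(0))$.

Weak convergence and the bound on $E$ imply $y_k\to y$ in $H^2$. Write $y_k=y+\varepsilon_k\varphi_k$, with $\|\varphi_k\|_{H^2}=1$ and $0<\varepsilon_k\to0$. Along a subsequence, $\varphi_k\to\varphi$ weakly in $H^2$ and strongly in $C^1$. By (2),

$$2\int\varphi_k\cdot d\mu+\varepsilon_k\int|\varphi_k''|^2dt\le0. \tag{13}$$

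Let $t\in S$, and abbreviate $W=W(y(t))$. By (W2), the curve $y_k$ crosses the line $y(t)+\mathbb RW$ at a unique nearby time $t+\varepsilon_k\xi_k(t)$. The functions $\xi_k$ are continuous and converge uniformly on $S$ to $\xi=-(W\times\varphi)/(W\times v)$. By (W1), the crossing point is $y(t)+s_kW$ with $s_k\ge0$. Taylor expansion gives, uniformly on $S$,

$$s_kW=\varepsilon_k(\varphi_k+\xi_kv)+\varepsilon_k^2\Big(\xi\varphi'+\frac{\xi^2}2a\Big)+o(\varepsilon_k^2). \tag{14}$$

To first order, (14) gives $\varphi+\xi v=sW$ on $S$, with $s\ge0$ continuous. By (2) and (13),

$$\int s\,W\cdot d\mu=\int\varphi\cdot d\mu\le0.$$

The nonnegative measure $W\cdot\mu$ has support $S$, because $v\cdot\mu=0$ and $v,W$ are independent on $S$. Hence $s=0$. For laps we also have $\xi_k(0)=0$. So $\varphi$ is critical.

Now integrate (14) against $\mu$. The left side is nonnegative, and the term $\xi_kv$ contributes zero. Combining this with (13) gives

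$$\limsup_k\int|\varphi_k''|^2dt\le\int(2\xi\varphi'+\xi^2a)\cdot d\mu. \tag{15}$$

By weak lower semicontinuity, $Q(\varphi)\le0$, so $\varphi=0$ by Proposition 6. Then (15) gives $\varphi_k''\to0$ in $L^2$. This contradicts $\|\varphi_k\|_{H^2}=1$. ∎

### 7.5. Proofs of the theorems

We return to the time interval $[0,1]$.

**Proof of Theorem 1.** By (1), the maps $z\mapsto z+sW(z)$, $0<s\le r$, push $\Omega$ into its interior and fix the prescribed endpoints. A curve in the interior can be approximated uniformly by smooth curves that satisfy the boundary conditions. Hence $\mathcal X\neq\emptyset$, and the compactness of the sets $K_c$ proves (i).

The same construction joins any two elements of $\mathcal X$ by a path in $\mathcal X$ that is continuous in $H^2$. Indeed, push a homotopy into the interior, approximate finitely many sufficiently close curves of it, and interpolate linearly.

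*Statement (iii) for smooth boundaries.* Let $\Omega=\{g\ge0\}$, with $g\in C^1$ and $\nabla g\ne0$ on $\{g=0\}$. Call $\varphi\in\mathcal V$ *strictly inward* at $y$ if $\nabla g(y)\cdot\varphi>0$ at all contact times. This condition is stable under small uniform changes of $y\in\mathcal X$ and of $\varphi$. If $\varphi$ is feasible and $\varepsilon>0$, then $\varphi+\varepsilon W(y)$ is strictly inward. So a trajectory that is not stationary has a strictly inward descent direction.

Suppose that $y_0,y_1$ lie in different components of $K_c$. Let $c_*<\infty$ be the infimum of the levels at which they lie in one component. A decreasing intersection of compact connected sets is connected. Hence some compact connected set $K\subset K_{c_*}$ contains both points, and $c_*>c$.

By Proposition 1, $K$ contains no stationary $y$ with $E(y)=c_*$, since otherwise $y_0\in K\subset[y]$. Therefore each $y\in K$ has a strictly inward variation $\varphi_y$ with $E(y+\varphi_y)<c_*$.

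For $z\in K$ near $y$, the variation $y+\varphi_y-z$ is strictly inward at $z$. Take a finite partition of unity $(\chi_j)$ on $K$, subordinate to such neighborhoods of points $z_j$, and set

$$\Pi(z)=\sum_j\chi_j(z)\,(z_j+\varphi_{z_j}).$$

Then $\Pi(z)-z$ is strictly inward at $z$. By convexity of $E$, there is $c'<c_*$ with $E(\Pi(z))\le c'$ on $K$. By compactness, there is $\varepsilon_0\in(0,1)$ such that

$$(1-\varepsilon)z+\varepsilon\Pi(z)\in\mathcal X\qquad(z\in K,\ 0\le\varepsilon\le\varepsilon_0).$$

Consider the image of $K$ for $\varepsilon=\varepsilon_0$, together with the two segments traced by $y_0$ and $y_1$. This set is connected and contains both points. On it,

$$E\le\max\{c,\ (1-\varepsilon_0)c_*+\varepsilon_0c'\}<c_*.$$

This contradicts the definition of $c_*$.

*Statement (iii) for Lipschitz boundaries.* Each component of the complement of $\Omega$ in the Riemann sphere is a Jordan domain. By the Riemann and Carathéodory theorems, it is the image of the unit disc under a conformal map that extends to a homeomorphism of the closures. For the unbounded component, send $0$ to $\infty$.

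For $0<\rho<1$, let $\Omega_\rho$ be the complement of the images of $\{|\zeta|<\rho\}$. These compact regions have smooth boundaries, deformation retract onto $\Omega$, and decrease to $\Omega$ as $\rho\uparrow1$. Their homotopy classes thus correspond to those of $\Omega$. The set $K_c$ is the decreasing intersection of the corresponding sublevel sets for $\Omega_\rho$, which are compact and connected. Hence $K_c$ is connected.

*Statement (ii).* If $y$ is stationary, then Proposition 1 and (iii) give $K_{E(y)}=[y]$. This set contains $y^*$, so $[y]=[y^*]$. Conversely, every element of $[y^*]$ is a minimizer, and hence stationary. ∎

**Proof of Theorem 2.** At the optimum, the RMS bound is active. In the original time scale, the constant of Proposition 2 therefore equals $3a_{\rm rms}^2$. The claims follow from Propositions 2 and 3 by undoing the normalization (3). ∎

**Proof of Theorem 3.** The segment from $y^k$ to $y^{k+1}$ stays in $\Omega$, so the class is preserved. Since $y^k$ is feasible at step $k$, the values $E(y^k)$ decrease to a limit $E_\infty$. Let $\bar y\in\mathcal X$ be the $C^1$ limit of a subsequence. Then $E(\bar y)\le E_\infty$.

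Let $\varphi$ be strictly inward at $\bar y$. For small $\varepsilon>0$, the point $\bar y(s)+\varepsilon\varphi(s)$ strictly satisfies the inequality defining $D(\bar y(s))$, for all $s$. So $\bar y+\varepsilon\varphi$ is feasible at all late steps of the subsequence. Consequently,

$$E(\bar y)\le E_\infty\le E(\bar y+\varepsilon\varphi)+\varepsilon^2\|\varphi\|_{L^2}^2 .$$

Letting $\varepsilon\to0$ shows that $E(\bar y)=E_\infty$ and that $\varphi$ is not a descent direction. Thus $\bar y$ is stationary, and $\bar y\in[y^*]$ by Theorem 1. Convergence of the values of $E$ upgrades the convergence of the subsequence to $H^2$. Every subsequence has such a further subsequence, which proves the claim. ∎
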